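\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\QQ}{{\mathsf Q}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\HS}{{\rm HS}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A lognormal tail bound for intruding items\\ in group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

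\begin{document}
\maketitle

\begin{abstract}
\noindent
Yu, Daly and Johnson approximated the number $G$ of intruding items (false positives of the COMP algorithm) under a Bernoulli design by a negative binomial distribution, and used its tail to estimate the error probability of conservative two-stage testing. We ask how light the tail of $G$ can be made by any design. Suppose that $k$ of $n$ items are defective, uniformly at random, and that there are $T$ tests. Write $L=(\log 2)^2T/k$, and assume that $L\to\infty$ and $k\ge L^{10}$. We prove that, for each fixed $u>0$, every design satisfies
\[
\pr\left(k+G\ge ne^{-L+u\sqrt L}\right)\ge\exp\left(-\frac{(1+o(1))\,u^2k}{2(1-\log2)}\right).
\]
The constant is sharp when the threshold is much larger than $k$. In the sparse regime, this determines the best error exponent of conservative two-stage testing, over all first-stage designs, at error probabilities $e^{-\Theta(k)}$.
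\end{abstract}

\section{Introduction to the problem}

Group testing, which goes back to Dorfman \cite{dorfman} and is surveyed in \cite{survey}, looks for $k$ defective items among $n$ by testing pools. A pool tests positive exactly when it contains a defective. The COMP algorithm \cite{chan,kautz} clears every item that occurs in a negative pool. It is left with the $k$ defectives, together with some number $G$ of `intruding' non-defectives.

In conservative two-stage testing \cite{aldridge}, these $k+G$ items are then tested one at a time. If the total number of tests is fixed in advance, the procedure fails when $G$ is too large. Its reliability is therefore a question about the upper tail of $G$.

Yu, Daly and Johnson \cite{ydj} studied this question for Bernoulli designs. They showed that the events that different items intrude are associated, so that $G$ is more variable than a binomial with the same mean, and they approximated $G$ by a negative binomial distribution. In \cite[Section 4]{ydj} they used this approximation to obtain an estimate of the error probability which is exponentially small in $k$. Bernoulli designs are known to be suboptimal. It is natural to ask how much of the extra variability is their fault, and how many tests an error probability of $e^{-\gamma k}$ requires when we may choose any design.

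Earlier converses for arbitrary designs concern the mean, or the leading term in the number of tests. M\'ezard and Toninelli \cite{mezard} used the FKG inequality to show that, for independent defectives of small prevalence, two-stage testing needs at least $k\log(n/k)/(\log2)^2-O(k)$ tests on average, where $k$ is the expected number of defectives. Aldridge \cite{aldridge} gave bounds of this type at fixed prevalence, and McMorrow and Scarlett \cite{mcmorrow} proved a first-order converse for recovery with false positives only. In the other direction, D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{dyachkov} found achievable error exponents for random constant-weight designs, with $k$ and the permitted number of intruding items fixed. Their exponents are tight for that ensemble, but this does not exclude better designs.

We prove a converse for the tail which holds for every design, and which is attained. In the sparse regime $k=n^\theta$, it shows that for fixed $\gamma>0$ the smallest budget giving error probability at most $e^{-\gamma k}$ is
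\begin{equation}\label{eq:budget}
\frac{k}{(\log2)^2}\left(\log\frac nk+(1+o(1))\sqrt{2(1-\log2)\,\gamma\log\frac nk}\right).
\end{equation}
As far as we know, this is the first matching converse for an error exponent in this problem. At this scale the optimal tail has a lognormal shape. So does the tail under a Bernoulli design, and the negative binomial approximation underestimates it severely.

The paper is organised as follows. Section \ref{sec:notation} sets up notation and describes the design which turns out to be optimal. Section \ref{sec:main} states the tail bound, proves that it is sharp, and compares it with the negative binomial approximation. Section \ref{sec:implications} treats two-stage testing, and Section \ref{sec:conc} concludes. The converse is proved in Appendix \ref{app:proof}.

\section{Notation and definitions}\label{sec:notation}

\subsection{Group testing setup}

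A design is a binary $T\times n$ matrix $X$, where $X_{ti}=1$ if test $t$ contains item $i$. The defective set $\KK$ is uniform among the subsets of size $k$, and is independent of $X$ if $X$ is random.

\begin{definition}
An item is \emph{covered} if every test containing it is positive. It is \emph{intruding} if it is covered and non-defective. We write $G$ for the number of intruding items, so that $k+G$ items are covered.
\end{definition}

As in \cite{ydj}, we write $M_{(s)}(G)=\ep\,G(G-1)\cdots(G-s+1)$ for the falling moments. Logarithms are natural, and we put
\[
a=\log2,\qquad v=1-\log2,\qquad L=a^2T/k.
\]
Limits are taken along any sequence of parameters for which
\begin{equation}\label{eq:regime}
L\to\infty\qquad\mbox{and}\qquad k\ge L^{10}.
\end{equation}
This includes the sparse regime, where $k=n^\theta$ with $0<\theta<1$ and $T=\Theta(k\log n)$.

We will use the standard bound that a binomial or Poisson variable with mean at most $m$ is at least $y\ge m$ with probability at most $(em/y)^y$.

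\subsection{The layered design}

The following is the constant tests-per-item design of \cite[Section 3.4]{aldridge}. Take $\Delta=\lfloor T/d\rfloor$ layers of $d=\lceil k/a\rceil$ tests each, and leave any remaining tests empty. Each item joins one uniformly random test in each layer, with all choices independent. Let $V_i$ be the number of positive tests in layer $i$. The $V_i$ are independent, and given their values
\begin{equation}\label{eq:mixture}
G\sim{\rm Bin}(n-k,\pi),\qquad\mbox{where }\pi=\prod_{i=1}^\Delta\frac{V_i}{d}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{A lower bound for every design}

The argument of \cite{mezard} shows that the mean number of covered items cannot be made much smaller than $ne^{-L}$. Our main result bounds the probability of greatly exceeding this value. It makes no assumption about the weights or overlaps of the rows and columns of $X$.

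\begin{theorem}\label{thm:main}
Fix $u>0$ and assume \eqref{eq:regime}. Then, uniformly over all $T\times n$ designs,
\[
\pr\left(k+G\ge ne^{-L+u\sqrt L}\right)\ge\exp\left(-\Big(\frac{u^2}{2v}+o(1)\Big)k\right).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:proof}. \end{proof}

The proof is by a change of measure, as in sphere-packing bounds for channel coding \cite{haroutunian}. We draw the defectives one at a time, favouring items which meet many tests that are still negative. The sampling weights form a measure-valued martingale, a device familiar from Eldan's stochastic localisation \cite{eldan}.

There are two difficulties. First, the design is arbitrary. We deal with this by proving a stability version of the bound of \cite{mezard}: unless its mean is already too large, a design has nearly balanced tests with small overlaps. Second, the defectives now repel one another, so the FKG inequality no longer tells us that an item is likely to be covered. We replace it by a variational inequality which remains valid under repulsion.

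\subsection{Sharpness and falling moments}

\begin{proposition}\label{prop:layer}
Assume \eqref{eq:regime}. For the layered design and $0<s=O(k/\sqrt L)$,
\begin{equation}\label{eq:mgf}
\ep\,\pi^s\le\exp\left(-sL+\frac{vs^2L}{2k}+o(k)\right).
\end{equation}
Hence $\pr\big(\pi\ge e^{-L+u\sqrt L}/20\big)\le\exp\big(-(u^2/(2v)+o(1))k\big)$ for each fixed $u>0$.
\end{proposition}
\begin{proof}
The variable $d-V_i$ counts the empty cells when $k$ balls are thrown into $d$ cells. Thus $\ep V_i=d/2+O(1)$ and
\[
\var V_i=d(d-1)\Big(1-\frac2d\Big)^k+d\Big(1-\frac1d\Big)^k-d^2\Big(1-\frac1d\Big)^{2k}=\frac{vd}4+O(1).
\]
Vatutin and Mikhailov \cite{vatutin} showed that the number of empty cells is distributed as a sum of independent Bernoulli variables. The same then holds for $V_i$, so $\log\ep e^{y(V_i-\ep V_i)}\le(e^y-1-y)\var V_i$ for $y>0$. Now use
\[
\pi\le2^{-\Delta}\exp\sum_i(2V_i/d-1),
\]
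and take $y=2s/d=o(1)$. Since $\Delta=L/a+O(1)$, this gives \eqref{eq:mgf}. The last claim is Markov's inequality with $s=uk/(v\sqrt L)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Assume \eqref{eq:regime}, and let minima be over all $T\times n$ designs.
\begin{enumerate}
\item If $u>0$ is fixed and $g=ne^{-L+u\sqrt L}$ satisfies $g/k\to\infty$, then
\[
\min_X\pr(G\ge g)=\exp\left(-\Big(\frac{u^2}{2v}+o(1)\Big)k\right).
\]
\item If $ne^{-L}\ge k$ and $s$ is an integer with $s\sqrt L/k\to\alpha\in(0,\infty)$, then
\[
\min_XM_{(s)}(G)=\big(ne^{-L}\big)^s\exp\left(\Big(\frac{v\alpha^2}2+o(1)\Big)k\right).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bound in part 1, apply Theorem \ref{thm:main} with any $u'>u$, and let $u'\downarrow u$. For the upper bound, use Proposition \ref{prop:layer}, noting from \eqref{eq:mixture} that $\pr(G\ge g\mid\pi)\le(e/20)^g$ when $n\pi\le g/20$. Some realisation of the layered design is at least as good as the average.

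In part 2, the upper bound follows from $M_{(s)}(G)\le n^s\ep\pi^s$. The lower bound follows from $M_{(s)}(G)\ge(g/2)^s\pr(G\ge g)$ and part 1, with $u=v\alpha$.
\end{proof}

The exponent in part 1 can be written as $\frac12r_*\log^2(g/(ne^{-L}))$, where $r_*=k/(vL)$. This is the exponent of a lognormal tail, with $r_*$ playing the part of the dispersion parameter of \cite{ydj}. If items intruded independently, each with probability $e^{-L}$, the factor $e^{v\alpha^2k/2}$ in part 2 would be absent. In this sense a better design can reduce the excess variability found in \cite{ydj}, but cannot remove it.

\subsection{Comparison with the negative binomial approximation}

\begin{proposition}\label{prop:bern}
Assume \eqref{eq:regime}, and let $X$ have independent Bernoulli$(1/k)$ entries. Let $Z$ be negative binomial with the same mean and variance as $G$. Put $L'=T/(ek)$, fix $u>0$, and suppose that $g=ne^{-L'+u\sqrt{L'}}$ satisfies $g/k\to\infty$. Then
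\[
-\frac1k\log\pr(G\ge g)\to\frac{u^2}{2(1-1/e)},\qquad\mbox{whereas}\qquad-\frac1k\log\pr(Z\ge g)\to\infty.
\]
\end{proposition}
\begin{proof}
Write $p=1/k$ and $q_0=(1-p)^k$. Given the number $M_0\sim{\rm Bin}(T,q_0)$ of negative tests, $G$ is ${\rm Bin}(n-k,\pi')$ with $\pi'=(1-p)^{M_0}$. The conditional probability that $G\ge g$ is at least $1/2$ if $n\pi'\ge20g$, and at most $(e/20)^g$ if $n\pi'\le g/20$. Both thresholds correspond to $M_0=Tq_0-(u+o(1))k\sqrt{L'}$. This deviation is $o(T)$ and much larger than $\sqrt T$, so the first limit is the usual moderate deviation estimate for the binomial distribution.

The variable $Z$ is Poisson with random mean $\eta\,\ep G$, where $\eta$ is gamma with shape and rate $r$. By the falling moment formula of \cite{ydj},
\[
\frac1r=\Big(1-\frac1{n-k}\Big)\Big(1+\frac{p^2q_0(1-q_0)}{(1-q_0p)^2}\Big)^T-1\sim\frac{(1-1/e)L'}k,
\]
and $\ep G\le2ne^{-L'}$. With $y=e^{u\sqrt{L'}}/40$, Chernoff's bound gives $\pr(Z\ge g)\le e^{-r(y-1-\log y)}+(e/20)^g$. The second limit follows since $ry/k\to\infty$.
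\end{proof}

This does not conflict with the approximation theorems of \cite{ydj}, which concern moments of fixed order and total variation distance. It shows that they cannot be extrapolated to these tail probabilities.

\section{Implications for group testing algorithms}\label{sec:implications}

A conservative two-stage algorithm with budget $T$ chooses $T_1\le T$ and a $T_1\times n$ design. It makes an error if $k+G>T-T_1$. Let $P^*(n,k,T)$ be the smallest error probability over all such choices.

\begin{theorem}\label{thm:two}
Suppose that $\Lambda=\log(n/k)\to\infty$ and $k\ge\Lambda^{11}$. If $u>0$ is fixed and $T=(k/a^2)\big(\Lambda+(u+o(1))\sqrt\Lambda\big)$, then
\[
-\frac1k\log P^*(n,k,T)\to\frac{u^2}{2(1-\log2)}.
\]
Consequently, for fixed $\gamma>0$, the least $T$ with $P^*(n,k,T)\le e^{-\gamma k}$ is given by \eqref{eq:budget}.
\end{theorem}
\begin{proof}
Pad the first stage with empty tests until it has $T$ rows, which leaves $G$ unchanged. Then $L=\Lambda+(u+o(1))\sqrt\Lambda$, and \eqref{eq:regime} holds. An error certainly occurs if $G>T$. For any fixed $u'>u$ we eventually have $k+T<ne^{-L+u'\sqrt L}$, so Theorem \ref{thm:main} gives the lower bound on $P^*$.

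For the upper bound, fix a large integer $C$ and use the layered design with $T_1=T-(C+1)k$. For any fixed $u'\in(0,u)$, Proposition \ref{prop:layer} gives $\pr(n\pi\ge k)\le\exp(-(u'^2/(2v)+o(1))k)$. If $n\pi<k$, the conditional error probability is at most $(e/C)^{Ck}$, which is negligible in comparison when $C$ is large.

The last statement follows because $P^*$ is non-increasing in $T$.
\end{proof}

The theorem covers the whole sparse regime. It also covers the linear regime $k=\beta n$ in the limit where $n\to\infty$ and then $\beta\to0$.

It is suggested in \cite{ydj} that the second stage might skip the items identified as definitely defective by the DD algorithm of \cite{abj}. Our lower bound used only the event $G>T$, on which that algorithm also fails. Theorem \ref{thm:two} therefore holds for it too, with the same exponent.

\section{Conclusion}\label{sec:conc}

Under \eqref{eq:regime}, we have found the lightest upper tail that the number of intruding items can have at probabilities $e^{-\Theta(k)}$, for thresholds much larger than $k$. This gives the corresponding error exponent of conservative two-stage testing. The results are asymptotic, and they keep $u$ fixed. We do not know whether the layered design remains optimal when $u$ is of order $\sqrt L$, which corresponds to error probabilities $e^{-\Theta(T)}$. Our proof does not reach that range, because it keeps the sampling weights close to uniform.

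\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Fix $\epsilon\in(0,1/2)$, and put
\[
\tau_1=1-\epsilon,\qquad I_\epsilon=\int_0^{\tau_1}(e^{a\tau}-1)\,d\tau,\qquad\lambda=\frac{u+2\epsilon}{I_\epsilon},\qquad\omega=\log L.
\]
Note that $aI_\epsilon\to v$ as $\epsilon\to0$. Positive constants $c,C$ depend only on $u$ and $\epsilon$, and may change from line to line. We write $\Ot(y)$ for a quantity of size at most $C\omega^Cy$. We assume that $L$ is large. All estimates are uniform in the design and in the time $\tau\in[0,\tau_1]$.

Let $\mu$ be the measure giving mass $k'/n$ to each item, where $k'=k(1-1/L)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\avg$ for the average over items. We use the same symbol for an item, the set of tests containing it, and the indicator vector of that set. Cardinality is $\#x$, and $y\cdot y'$ and $|y|$ are the Euclidean product and norm. Operator and Hilbert--Schmidt norms are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. Finally, $e_t$ is the $t$th basis vector, $\chi_t(z)=\II(t\in z)$, and $m_t=\int\chi_t\,d\mu$.

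\subsection{Poisson sampling}

We select items by a point process $\mathcal N$ on $[0,1]\times\{\mbox{items}\}$. A test becomes positive when one of its items is selected. Let $\phi$ be the fraction of items covered at time 1, and put $\phi_0=e^{-L+u\sqrt L}$. Let $\PP$ be the law under which $\mathcal N$ is Poisson with intensity $d\tau\,\mu(dz)$.

Under $\PP$ the selected set is uniform given its size. If this size is at most $k$, we can enlarge it to a uniform set of size $k$. Hence
\begin{equation}\label{eq:poisson}
\pr(k+G\ge n\phi_0)\ge\PP(\phi\ge\phi_0,\ \mathcal N\mbox{ has at most $k$ points}).
\end{equation}
There are more than $k$ points with probability at most $e^{-ck/L^2}\le\phi_0/2$. If $\ep_\PP\phi\ge2\phi_0$, then $\PP(\phi\ge\phi_0)\ge\phi_0$ since $\phi\le1$. In that case \eqref{eq:poisson} is at least $\phi_0/2=e^{-o(k)}$, and we are done. So we assume from now on that
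\begin{equation}\label{eq:hyp}
\ep_\PP\phi<2\phi_0.
\end{equation}

The function $-m\log(1-e^{-m})$ has its unique maximum $a^2$ at $m=a$, with negative second derivative there. (With $y=e^{-m}$ it equals $\log y\log(1-y)$.) Choose a constant $B\ge2$ such that $-m\log(1-e^{-\epsilon m})\le a^2/2$ for all positive $m\notin[1/B,B]$. Call test $t$ \emph{moderate} if $m_t\in[1/B,B]$, and \emph{extreme} otherwise. Define
\[
w_0(x)=-\sum_{t\in x\ {\rm extreme}}\log(1-e^{-\epsilon m_t}),\qquad w(x)=w_0(x)-\sum_{t\in x\ {\rm moderate}}\log(1-e^{-m_t}).
\]
We will often use the identity
\begin{equation}\label{eq:count}
\avg\sum_{t\in x}y_t=\frac1{k'}\sum_tm_ty_t.
\end{equation}
If there are $T_0$ extreme tests, it gives $\avg w_0\le CT_0/k$ and
\begin{equation}\label{eq:avgw}
\avg w\le L+2-\frac ck\Big(T_0+\sum_{t\ {\rm moderate}}(m_t-a)^2\Big).
\end{equation}
From here on, \emph{all sets of tests, vectors, matrices and sums over $t$ are restricted to moderate tests}. The word `covered' still refers to all tests.

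\subsection{A variational inequality}

Put $b_t=b_t(\tau)=1/(e^{m_t(1-\tau)}-1)$, so that $c\le b_t\le C$. For a fixed item $x$, let $S=S_\tau$ be the set of tests in $x$ which are still negative. Define
\[
f_0(z)=\sum_{t\in S\cap z}b_t,\qquad\Theta(z)=\sum_{t\in S\cap z}\log(1+b_t)\ge\log(1+f_0(z)).
\]
In intensities and stochastic integrands, processes are evaluated just before time $\tau$. We use the standard likelihood ratio formula for point processes with bounded intensities \cite{bremaud}.

\begin{lemma}\label{lem:var}
Suppose that under $\QQ$ the process $\mathcal N$ has predictable intensity $\ell_\tau(z)\mu(dz)$, where $\ell$ is positive and bounded, and $\ell=1$ after time $\tau_1$. Let $f\ge0$ be bounded and predictable. Let $\ep^x$ denote expectation when the intensity on $[0,\tau_1]$ is changed to $(1+f)\ell\mu$. Then
\[
\log\QQ(x\mbox{ is covered})\ge-w(x)+\ep^x\int_0^{\tau_1}\!\!\int\Psi\,d\mu\,d\tau,
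\]
where $\Psi=\ell(1+f)\big(\Theta-\log(1+f)\big)+\ell f-f_0$.
\end{lemma}
\begin{proof}
Let $Y_\tau=-w_0(x)-\sum_{t\in S_\tau}\log(1+b_t(\tau))$, so that $Y_0=-w(x)$. After time $\tau_1$, items are selected independently. Increasing events are then positively correlated \cite{harris}, so the conditional probability of covering $x$ is at least $\exp Y_{\tau_1}$.

The process $Y$ jumps by $\Theta(z)$ when $z$ is selected. Between jumps its derivative is $-\sum_{t\in S}m_tb_t=-\int f_0\,d\mu$. By Jensen's inequality, $\log\ep_\QQ\exp Y_{\tau_1}$ is at least $\ep^xY_{\tau_1}$ minus the relative entropy of the new law with respect to $\QQ$. This relative entropy is
\[
\ep^x\int_0^{\tau_1}\!\!\int\ell\big((1+f)\log(1+f)-f\big)\,d\mu\,d\tau,
\]
and the result follows.
\end{proof}

\subsection{The structure of the design}

Let $M$ be the matrix with zero diagonal and entries $M_{tt'}=\ip{\chi_t}{\chi_{t'}}$ for $t\ne t'$.

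\begin{lemma}\label{lem:structure}
At least a fraction $c$ of the items satisfy $w(x)\le L+\epsilon\sqrt L$. There are subsets $x^\circ\subseteq x$ with $\#x^\circ\le CL$ such that
\begin{equation}\label{eq:s1}
\avg\big(|w(x)-L|+w_0(x)+\#(x\setminus x^\circ)+x^\circ\cdot Mx^\circ\big)\le C\sqrt L.
\end{equation}
Let $A^\circ=\int z^\circ(z^\circ)^\top d\mu$ have diagonal entries $m_t^\circ$ and off-diagonal part $M^\circ$. Then $\|A^\circ\|_\op\le CL$ and
\begin{equation}\label{eq:s2}
\sum_t(m_t-a)^2+\sum_t(m_t-m_t^\circ)+\|M^\circ\|_\HS^2\le Ck\sqrt L.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:var} with $\ell=1$ and $f=f_0$. Suppose that $\#(S\cap z)=i$. Each element of $S\cap z$ after the first increases $\Theta-\log(1+f_0)$ by at least $c$. Also $1+f_0\ge ci$, so $\Psi\ge ci(i-1)$. Therefore
\begin{equation}\label{eq:slack}
\log\PP(x\mbox{ is covered})\ge-w(x)+c\Sigma(x),\qquad\Sigma(x)=\ep^x\int_0^{\tau_1}S\cdot MS\,d\tau.
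\end{equation}
Average this over $x$, and use Jensen's inequality, \eqref{eq:hyp} and \eqref{eq:avgw}. We obtain $\avg\Sigma\le C\sqrt L$ and $T_0+\sum_t(m_t-a)^2\le Ck\sqrt L$. In particular $\avg w_0\le C\sqrt L$.

Put $y=w-L+u\sqrt L$. By \eqref{eq:hyp} and \eqref{eq:slack}, its negative part satisfies $\avg y_-\le\avg e^{-y}\le2$. By \eqref{eq:avgw}, it follows that $\avg y_+\le u\sqrt L+4$. This bounds $\avg|w-L|$. By Markov's inequality, it also shows that $w>L+\epsilon\sqrt L$ for at most a fraction $u/(u+\epsilon)+o(1)$ of the items.

Under the law defining $\ep^x$, a test $t\in S$ leaves $S$ at rate at most $C_1(1+(MS)_t)$, for some constant $C_1\ge1$. Put $\tau_0=1/(8C_1)$. Let $x^\circ$ consist of those $t\in x$ which belong to $S_{\tau_0}$ with probability at least $3/4$. Two such tests both survive to time $\tau_0$ with probability at least $1/2$, so $x^\circ\cdot Mx^\circ\le2\Sigma(x)/\tau_0$. For $t\in x\setminus x^\circ$ we have
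\[
\frac14\le\frac18+C_1\ep^x\int_0^{\tau_0}\II(t\in S)(MS)_t\,d\tau.
\]
Summing over these $t$ gives $\#(x\setminus x^\circ)\le8C_1\Sigma(x)$.

Always $\#x\le Cw(x)$. If $w(x)>2L$, we redefine $x^\circ=\emptyset$; for these items $\#x\le C|w(x)-L|$. This proves \eqref{eq:s1} and $\#x^\circ\le CL$. The row sums of $A^\circ$ are then at most $CL$. Finally,
\[
\sum_t(m_t-m_t^\circ)=\int\#(z\setminus z^\circ)\,d\mu,\qquad\|M^\circ\|_\HS^2\le\sum_{t,t'}M^\circ_{tt'}M_{tt'}=\int z^\circ\cdot Mz^\circ\,d\mu,
\]
which gives \eqref{eq:s2}.
\end{proof}

\subsection{An interaction kernel}

We would like each selected item to repel the items which share a negative test with it. We must first remove the large eigenvalues of this interaction.

Let $\Pi$ be the spectral projection of $A^\circ$ onto the eigenvalues greater than $\omega^2$, and let $R=I-\Pi$. The diagonal of $A^\circ$ is bounded by $B$, so $\|A^\circ\Pi\|_\HS\le\|M^\circ\|_\HS+B\omega^{-2}\|A^\circ\Pi\|_\HS$. Hence
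\begin{equation}\label{eq:spec}
\omega^4\tr\Pi\le\omega^2\tr(A^\circ\Pi)\le\|A^\circ\Pi\|_\HS^2\le Ck\sqrt L.
\end{equation}
For a positive semidefinite matrix $\Gamma$, write $[\Gamma](z)=\sum_{t,t'\in z^\circ}|\Gamma_{tt'}|$. This bounds $y\cdot\Gamma y$ for every $y$ supported on $z^\circ$ with entries in $[-1,1]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bracket}
\avg\,[\Gamma]=\frac1{k'}\sum_{t,t'}A^\circ_{tt'}|\Gamma_{tt'}|\le\frac{B\tr\Gamma+\|M^\circ\|_\HS\|\Gamma\|_\HS}{k'}.
\end{equation}
Call $z$ \emph{typical} if
\[
[\Pi](z)\le\sqrt L/\omega,\qquad[A^\circ\Pi](z)\le\omega\sqrt L,\qquad z^\circ\cdot Mz^\circ\le\omega\sqrt L.
\]
By \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:spec} and \eqref{eq:bracket}, all but a fraction $C/\omega$ of the items are typical. Put $\hat z=z^\circ$ if $z$ is typical, and $\hat z=\emptyset$ otherwise. Split $\hat A=\int\hat z\hat z^\top d\mu$ into its diagonal part $\hat D={\rm diag}(\hat m_t)$ and its off-diagonal part $\hat M$. Then $\hat A$ is at most $A^\circ$, both entrywise and in the semidefinite order $\preceq$, and
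\begin{equation}\label{eq:hatm}
\sum_t(m_t-\hat m_t)\le CkL/\omega.
\end{equation}

Define a map $\Phi$ from $L^2(\mu)$ to vectors by $\Phi g=\int g(z)R\hat z\,d\mu$. Since $\Phi\Phi^*=R\hat AR\preceq\omega^2I$, we have $\|\Phi\|_\op\le\omega$.

We record one consequence. For any vector $y$, applying $\Phi$ to $z\mapsto\hat z\cdot y$ gives $|R\hat Ay|^2\le\omega^2\,y\cdot\hat Ay$. Thus $\Gamma=\hat MR\hat M$ satisfies $0\preceq\Gamma\preceq2\omega^2\hat M+C\omega^2I$, and so
\[
\|\Gamma\|_\HS^2\le2\omega^2\|\Gamma\|_\HS\|\hat M\|_\HS+C\omega^2\tr\Gamma.
\]
As $\tr\Gamma\le\|\hat M\|_\HS^2$, it follows that $\|\Gamma\|_\HS\le C\omega^2\|\hat M\|_\HS$. By \eqref{eq:bracket},
\begin{equation}\label{eq:MRM}
\avg\,[\hat MR\hat M]\le C\omega^2\sqrt L.
\end{equation}

For a set $U$ of tests, let $I_U$ be the coordinate projection onto $U$. Define symmetric kernels on pairs of items by
\begin{align*}
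N_U(z,z')&=\hat z\cdot I_U\hat z',&J_U&=\II(N_U\ge1),&F_U&=N_U\,\II(N_U>\sqrt L/\omega),\\
K_U(z,z')&=R\hat z\cdot I_UR\hat z',&H_U&=K_U-F_U.
\end{align*}
We also regard them as operators on $L^2(\mu)$, so that $K_U=\Phi^*I_U\Phi$. We write $N(z,z')=\hat z\cdot\hat z'$.

\begin{lemma}\label{lem:kernel}
Uniformly in $U$ and $z$:
\begin{enumerate}
\item $|H_U|\le4\sqrt L/\omega$ pointwise, and $\|H_U\|_\op\le3\omega^2$;
\item $\|N(z,\cdot)\|^2\le CL$ and $\|H_U(z,\cdot)\|^2\le CL$;
\item $\int|H_U(z,z')^2-J_U(z,z')|\,\mu(dz')=\Ot(L^{3/4})$, and the same holds with $K_U$ in place of $H_U$.
\end{enumerate}
\end{lemma}
\begin{proof}
All the kernels vanish if either item is atypical. For typical $z$,
\begin{equation}\label{eq:rows}
\int N(z,\cdot)\,d\mu\le CL,\qquad\int N(z,\cdot)\big(N(z,\cdot)-1\big)\,d\mu\le z^\circ\cdot Mz^\circ\le\omega\sqrt L.
\end{equation}
Expanding $R=I-\Pi$ writes $(K_U-N_U)(z,z')$ as three terms, each of size at most $([\Pi](z)[\Pi](z'))^{1/2}\le\sqrt L/\omega$. This proves the pointwise bound. We have $\|K_U\|_\op\le\omega^2$, and by \eqref{eq:rows} the row integrals of $F_U$ are at most $2\omega^2$. This proves part 1.

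Next, write
\[
(K_U-N_U)(z,z')=-(I_U\Pi\hat z)\cdot R\hat z'-(I_U\hat z)\cdot\Pi\hat z'.
\]
As functions of $z'$, these two terms have squared norms at most $\omega^2[\Pi](z)$ and $[A^\circ\Pi](z)$ respectively. Both $(N_U-J_U)^2$ and $F_U^2$ are pointwise at most $2N(N-1)$. Hence $K_U(z,\cdot)$ and $H_U(z,\cdot)$ are within $\Ot(L^{1/4})$ in norm of $J_U(z,\cdot)$, whose squared norm is at most $CL$. Parts 2 and 3 follow from this, \eqref{eq:rows} and Cauchy--Schwarz.
\end{proof}

\subsection{The change of measure and its cost}

Let $U_\tau$ be the set of tests which do not lie in $\hat z$ for any item $z$ selected by time $\tau$. Write $H=H_{U_\tau}$ and
\[
h=h(\tau)=\lambda e^{a\tau}/\sqrt L.
\]
Define weights $\ell_\tau(z)$ on $[0,\tau_1]$ by $\ell_0=1$ and
\begin{equation}\label{eq:sde}
d\ell(z)=-h\,\sigma(z)\int H(z,z')\big(\mathcal N(d\tau,dz')-\ell(z')\mu(dz')\,d\tau\big),
\end{equation}
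where $\sigma=\min(\ell-1/\omega,\ \omega-\ell)$. Between points of $\mathcal N$, this is a locally Lipschitz differential equation. At a point, $\ell$ changes by at most $C\sigma/\omega$, by Lemma \ref{lem:kernel}. So $\ell$ is a well-defined function of the past, and it stays in $[1/\omega,\omega]$. For atypical $z$ we always have $\ell(z)=1$.

Set $\ell=1$ after time $\tau_1$, and let $\QQ$ be the law under which $\mathcal N$ has intensity $\ell\mu$. Write $\psi(y)=y\log y-y+1$. When $z'$ is selected and $\ell(z)$ changes by $\delta$, we have
\begin{equation}\label{eq:psi}
0\le\psi(\ell+\delta)-\psi(\ell)-\delta\log\ell=\ell\,\psi(1+\delta/\ell)\le\big(\tfrac12+o(1)\big)h^2\ell(z)H(z,z')^2.
\end{equation}

\begin{lemma}\label{lem:cost}
With $\QQ$-probability at least $1-e^{-2L}$, the process $\mathcal N$ has at most $k$ points and
\[
\log\frac{d\QQ}{d\PP}\le\Big(\frac{\lambda^2I_\epsilon}{2a}+o(1)\Big)k.
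\]
\end{lemma}
\begin{proof}
We use Bernstein's inequality for martingales \cite{vdg}. If a martingale starts at zero, has jumps of size at most $\beta$, and has predictable quadratic variation at most $V$, then its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2V+2\beta y))$.

We apply this to a fixed number of martingales of two kinds. The first is $\int\ip g{d\ell}$, where $g$ is predictable and $\Ot(L)$ pointwise. The second is a compensated sum over points of $\mathcal N$, with terms of size $\Ot(L)$. By Lemma \ref{lem:kernel}, both kinds have $\beta=\Ot(L\sqrt k)$ and $V=\Ot(L^2k)$. Since $k\ge L^{10}$, with probability at least $1-e^{-2L}$ they all stay below $k/L^2$ in absolute value. We work on this event.

First, $\ip1\ell\le k'+k/L^2$ at all times, so there are at most $k'+2k/L^2\le k$ points.

Second, consider the vector $y=\int\hat z(\ell-1)\,d\mu$. Its squared length is $2\int y\cdot dy$, which is of the first kind, plus the sum of the squared lengths of its jumps. Each of these is at most $\|\hat A\|_\op h^2\|\sigma H(\cdot,z')\|^2=\Ot(L)$. Their compensator has rate at most $h^2\omega^3\|H\|_\op^2\sum_t\hat m_t=\Ot(k)$. Hence $|y|^2=o(T)$. Put $\hat m_t(\tau)=\int\II(t\in\hat z)\ell\,d\mu$. With \eqref{eq:s2} and \eqref{eq:hatm}, we obtain
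\[
\sum_t(\hat m_t(\tau)-a)^2=o(T).
\]

Third, $e^{a\tau}\#U_\tau$ has jumps of size at most $CL$, and drift $e^{a\tau}\sum_{t\in U}(a-\hat m_t(\tau))=o(T)$. So $\#U_\tau\le(e^{-a\tau}+o(1))T$, and
\[
\ip\ell{N_U\ell}=\sum_{t\in U}\hat m_t(\tau)^2\le(e^{-a\tau}+o(1))kL.
\]

Fourth, $\int\psi(\ell)\,d\mu$ equals $\int\ip{\log\ell}{d\ell}$ plus the sum over points of the $\mu$-integral of the remainder in \eqref{eq:psi}. Each term of this sum is at most $C$. By part 3 of Lemma \ref{lem:kernel}, its compensator has rate at most
\[
\big(\tfrac12+o(1)\big)h^2\big(\ip\ell{N_U\ell}+\Ot(kL^{3/4})\big)\le\big(\tfrac12\lambda^2e^{a\tau}+o(1)\big)k.
\]
Therefore $\int\psi(\ell_\tau)\,d\mu\le\lambda^2k(e^{a\tau}-1)/(2a)+o(k)$.

Finally, $\log(d\QQ/d\PP)=\int\log\ell\,d\mathcal N-\iint(\ell-1)\,d\mu\,d\tau$. This differs from $\int_0^{\tau_1}\!\int\psi(\ell)\,d\mu\,d\tau$ by a martingale of the second kind, and the result follows.
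\end{proof}

\subsection{The gain from the change of measure}

Put $\kappa_t=|M^\circ e_t|+|\Pi e_t|$, so that $\sum_t\kappa_t^2\le Ck\sqrt L$. Call $x$ \emph{good} if it is typical and
\begin{gather*}
|w(x)-L|+w_0(x)+\#(x\setminus x^\circ)+\sum_{t\in x}\big((m_t-a)^2+(m_t-m_t^\circ)+\kappa_t^2\big)\le\omega\sqrt L,\\
[\hat MR\hat M](x)\le\omega^3\sqrt L,\qquad\sum_{t\in x}(m_t-\hat m_t)\le L/\sqrt\omega.
\end{gather*}
By \eqref{eq:count}, Lemma \ref{lem:structure}, \eqref{eq:hatm}, \eqref{eq:MRM} and Markov's inequality, a fraction $1-o(1)$ of the items are good.

\begin{lemma}\label{lem:gain}
Uniformly over good items $x$,
\[
\log\QQ(x\mbox{ is covered})\ge-w(x)+(\lambda I_\epsilon-o(1))\sqrt L.
\]
\end{lemma}
\begin{proof}
We have $\#x\le CL$. We will repeatedly use Cauchy--Schwarz in the following form: if $\sum_{t\in x}y_t^2=\Ot(\sqrt L)$, then $\sum_{t\in x}|y_t|=\Ot(L^{3/4})$. For example, it gives $w(x)=a\#x+\Ot(L^{3/4})$, and so $\#x^\circ=(1+o(1))L/a$.

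Put $j(z)=\#(z\cap x)$. For $t\in x^\circ$ let
\[
Z_t=\{z:z\cap x=\{t\},\ t\in\hat z\}.
\]
Let $W$ be the set of items $z$ such that either $j(z)\ge2$, or $z\cap x=\{t\}$ with $t\notin x^\circ\cap z^\circ$. These sets are disjoint, and every other item meeting $x$ is atypical. Write $\mu_t=\int_W\chi_t\,d\mu\le B$. With $j^\circ=\#(z\cap x^\circ)$, we have $j\le j^\circ(j^\circ-1)+2(j-j^\circ)$ whenever $j\ge2$. Since $\int j^\circ(j^\circ-1)\,d\mu=x^\circ\cdot Mx^\circ$, goodness gives
\begin{equation}\label{eq:W}
\sum_{t\in x}\mu_t=\int_Wj\,d\mu\le C\omega\sqrt L,\qquad\int_W(j^\circ)^2\,d\mu\le C\omega\sqrt L.
\end{equation}
Also $0\le\hat m_t-\mu(Z_t)\le\mu_t$ for $t\in x^\circ$.

Let $S^\circ=S\cap x^\circ$, and note that $S^\circ\subseteq U$. Let $s=s_\tau$ be the indicator function of $\bigcup_{t\in S^\circ}Z_t$. Since $s(z)\le z^\circ\cdot x^\circ$, comparing entries gives
\begin{equation}\label{eq:Ax}
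\Big|\int s\hat z\,d\mu\Big|^2\le|A^\circ x^\circ|^2\le\omega^4\#x^\circ+\|A^\circ\|_\op[A^\circ\Pi](x)=\Ot(L^{3/2}).
\end{equation}
Similarly, for $t\in x^\circ$ and any function $g$ with $|g|\le\omega$,
\begin{equation}\label{eq:local}
\int_{Z_t}g\hat z\,d\mu=\Big(\int_{Z_t}g\,d\mu\Big)e_t+y,\qquad\mbox{where }y_t=0,\quad|y|\le\omega|M^\circ e_t|.
\end{equation}

The quantities we follow are
\[
d_t=\int_{Z_t}(\ell-1)\,d\mu,\qquad\xi=s(\ell-1),\qquad D=\int\xi\,d\mu=\sum_{t\in S^\circ}d_t.
\]
Thus $D$ is the extra sampling rate through the sets $Z_t$ of tests which are still negative. Put
\[
p=2e^{-a\tau}-1,\qquad b=1/p,\qquad\rho=a(1+b).
\]
Then $c\le p\le1$, $p'=-\rho p$ and $|b_t-b|\le C|m_t-a|$.

\medskip\noindent{\bf Step 1: reduction to $D$.}
Choose a constant $C_2\ge1$ with $C_2\Theta\ge f_0$. Apply Lemma \ref{lem:var} with $f=f_0$ where $j\le\omega^5$, and $1+f=C_2\omega$ where $j>\omega^5$. Then $f=\Ot(1)$ pointwise and $\|f\|=\Ot(\sqrt L)$. From now on, $\ep$ means $\ep^x$, and drifts and martingales refer to this law.

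Where $j\le\omega^5$ we have $\Psi\ge(\ell-1)f_0$. Where $j>\omega^5$ we have $\ell(1+f)\Theta\ge f_0$, and so $\Psi\ge-\omega^3$. By \eqref{eq:W}, the latter set contributes at least $-C\sqrt L/\omega$ to $\int\Psi\,d\mu$. Hence
\begin{equation}\label{eq:Psi}
\int\Psi\,d\mu\ge\sum_{t\in S^\circ}b_td_t-C\sum_{t\in x}|\ip{g_t}{\ell-1}|-o(\sqrt L),
\end{equation}
where $g_t=\chi_t\II_W\II(j\le\omega^5)$.

By \eqref{eq:sde}, we have $\ell-1=\mathcal M-\eta$, where $\mathcal M$ is a martingale and $\eta$ is the time integral of $h\sigma H(f\ell)$. The bound on $\|H\|_\op$ gives, for every fixed function $g$,
\begin{equation}\label{eq:linear}
\|\eta\|=\Ot(1),\qquad\ep\ip g{\mathcal M}^2=\Ot(\|g\|^2/L).
\end{equation}
Since the $Z_t$ are disjoint and have mass at most $B$, it follows that
\begin{equation}\label{eq:dt}
\ep\sum_{t\in x^\circ}d_t^2=\Ot(1).
\end{equation}
Since $\sum_{t\in x}g_t\le\omega^5\II_W$, it also follows that
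\[
\ep\sum_{t\in x}|\ip{g_t}{\ell-1}|\le\Ot(L^{-1/2})\sum_{t\in x}\sqrt{\mu_t}+\Ot\big(\sqrt{\mu(W)}\big)=\Ot(L^{1/4}).
\]
By \eqref{eq:dt}, replacing $b_t$ by $b$ in \eqref{eq:Psi} costs $\Ot(L^{1/4})$ in expectation. We conclude that
\begin{equation}\label{eq:reduce}
\log\QQ(x\mbox{ is covered})\ge-w(x)+\int_0^{\tau_1}\frac{\ep D}p\,d\tau-o(\sqrt L).
\end{equation}

\medskip\noindent{\bf Step 2: the evolution of $\xi$.}
A test $t\in S^\circ$ leaves $S^\circ$ at rate
\[
\rho_t=\ip{\chi_t}{(1+f)\ell}=(1+b_t)(m_t+d_t)+\Ot(\mu_t).
\]
Therefore
\begin{equation}\label{eq:rho}
\ep\sum_{t\in S^\circ}(\rho_t-\rho)^2=\Ot(\sqrt L).
\end{equation}
In particular $(\ep\#S^\circ)'=-\rho\,\ep\#S^\circ+\Ot(L^{3/4})$, so that
\begin{equation}\label{eq:S}
\ep\#S^\circ=pL/a+o(L).
\end{equation}

Let $s^{z'}$ be the indicator of $\bigcup_{t\in S^\circ\cap z'}Z_t$. When $z'$ is selected, $\xi$ jumps by
\begin{equation}\label{eq:jump}
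-h\sigma sH(\cdot,z')+h\sigma s^{z'}H(\cdot,z')-s^{z'}(\ell-1).
\end{equation}
Between jumps its derivative is $h\sigma sH\ell$. So its drift is $-\rho\xi+\zeta$, where $\zeta$ vanishes outside the support of $s$, and on $Z_t$ with $t\in S^\circ$ we have
\begin{equation}\label{eq:zeta}
\zeta=-h\sigma H(f\ell)+h\sigma H\big(\chi_t(1+f)\ell\big)-(\rho_t-\rho)(\ell-1).
\end{equation}
The first two terms define functions of squared norm $\Ot(h^2L)=\Ot(1)$. By \eqref{eq:rho}, it follows that $\ep\|\zeta\|^2=\Ot(\sqrt L)$.

\medskip\noindent{\bf Step 3: $\Phi\xi$ is small.}
We claim that
\begin{equation}\label{eq:Phixi}
\ep|\Phi\xi|^2=\Ot(L^{7/8}).
\end{equation}
The process $\Phi\xi/p$ starts at zero and has drift $\Phi\zeta/p$, whose mean square is $\Ot(\sqrt L)$. It remains to bound the quadratic variation of its martingale part. The intensity is $\Ot(1)\mu$. So it suffices to apply $\Phi$ to each term of \eqref{eq:jump}, and integrate the squared length against $\mu(dz')$.

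For the first term, regard $\sigma$ and $s$ as multiplication operators, and write $H^2$ for the operator square. The integral is
\[
h^2\|\Phi\sigma sH\|_\HS^2=h^2\tr\big((\sigma s\Phi^*\Phi s\sigma)(sH^2s)\big)\le h^2\omega^2\|s\Phi^*\Phi s\|_\HS\|H\|_\op\|sH\|_\HS.
\]
By part 2 of Lemma \ref{lem:kernel}, $\|sH\|_\HS\le CL$. Part 3, with $U$ the set of all moderate tests, together with \eqref{eq:Ax}, gives
\[
\|s\Phi^*\Phi s\|_\HS^2\le\ip s{Ns}+\Ot(L^{7/4})=\Ot(L^{7/4}).
\]
So the first term contributes $\Ot(L^{7/8})$.

By part 3 again, the second term contributes at most
\[
\Ot(h^2)\sum_{t\in x^\circ}\int_{Z_t}\int\chi_t(z')H(z,z')^2\,\mu(dz')\,\mu(dz)=\Ot(L^{3/4}).
\]

For the third term, \eqref{eq:local} shows that the items with $j(z')=1$ contribute at most $B\sum_{t\in x^\circ}(d_t^2+\omega^2\kappa_t^2)$. Those with $j(z')\ge2$ contribute at most $\Ot(1)\int_Wj\,d\mu$. Both bounds have expectation $\Ot(\sqrt L)$. This proves \eqref{eq:Phixi}.

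\medskip\noindent{\bf Step 4: $\sigma$ is close to $\ell$.}
We claim that $\ep\ip{s_0}{\psi(\ell)}\le CL$, where $s_0$ is the initial value of $s$. By \eqref{eq:psi} and Lemma \ref{lem:kernel}, the drift of $\ip{s_0}{\psi(\ell)}$ is at most
\[
-h\ip{s_0\sigma\log\ell}{H(f\ell)}+h^2\ip{s_0\ell}{N((1+f)\ell)}+\Ot(L^{3/4}).
\]
The first term is $\Ot(\sqrt L)$. In the second, write $(1+f)\ell=1+(\ell-1)+f\ell$, and take the three parts in turn.
\begin{itemize}
\item By \eqref{eq:rows} and \eqref{eq:linear}, $\ep\ip{s_0\ell}{N1}\le CL\,\ep\ip{s_0}\ell\le CL^2$.
\item By \eqref{eq:linear}, $\ep|\ip{N(z,\cdot)}{\ell-1}|=\Ot(\sqrt L)$ for every $z$. So $\ep|\ip{s_0\ell}{N(\ell-1)}|=\Ot(L^{3/2})$.
\item By \eqref{eq:Ax}, $\ip{s_0\ell}{N(f\ell)}\le\omega^2\,|\int s_0\hat z\,d\mu|\,\|\hat A\|_\op^{1/2}\|f\|=\Ot(L^{7/4})$.
\end{itemize}
Since $h^2\le C/L$, the claim follows. Now
\[
0\le\ell-\sigma\le1/\omega+\ell\,\II(\ell>\omega/2)\le o(1)\,(1+\psi(\ell)),
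\]
so $\ep\ip{s_0}{\ell-\sigma}=o(L)$.

Put $\alpha_t=\int_{Z_t}\sigma\,d\mu$ and $\Omega=\sum_{t\in S^\circ}\alpha_t\hat m_t$. We have $\alpha_t=\mu(Z_t)+d_t-\int_{Z_t}(\ell-\sigma)\,d\mu$. Goodness and \eqref{eq:W} give $\sum_{t\in x^\circ}(|\hat m_t-a|+|\mu(Z_t)-a|)=o(L)$. Using \eqref{eq:dt} and \eqref{eq:S}, we obtain
\begin{equation}\label{eq:Omega}
\ep\Omega=a^2\ep\#S^\circ+o(L)=apL+o(L).
\end{equation}

\medskip\noindent{\bf Step 5: the drift of $D$.}
We have $(\ep D)'=-\rho\,\ep D+\ep\int\zeta\,d\mu$. We integrate the three terms of \eqref{eq:zeta} separately. By \eqref{eq:dt} and \eqref{eq:rho}, the third contributes $\Ot(L^{1/4})$ in expectation.

For the first term, note that $H$ ignores atypical items. On typical items, $f\ell-bs\ell$ has norm $\Ot(L^{1/4})$, by \eqref{eq:W} and the bound on $b_t-b$. Since $F_U\ge0$ and $s\ell=s+\xi$, we get
\begin{equation}\label{eq:coll0}
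\ip{\sigma s}{H(f\ell)}\le b\,\Phi(\sigma s)\cdot I_U(\Phi s+\Phi\xi)+\Ot(L^{3/4}).
\end{equation}
The functions $s$ and $z\mapsto\hat z\cdot S^\circ$ agree outside $W$, and differ by at most $j^\circ$ on $W$. Put $y=\hat DS^\circ$. By \eqref{eq:W}, with errors measured in Euclidean norm,
\[
\Phi s=R\hat AS^\circ+\Ot(L^{1/4})=y-\Pi y+R\hat MS^\circ+\Ot(L^{1/4})=y+\Ot(L^{1/4}).
\]
Here the last step uses the bounds on $[\Pi](x)$ and $[\hat MR\hat M](x)$. Moreover $I_Uy=y$, and
\[
\Phi(\sigma s)\cdot y=\Omega-\int\sigma s\,(\hat z\cdot\Pi y)\,d\mu=\Omega+\Ot(L^{3/4}),
\]
because $\int(\hat z\cdot\Pi y)^2d\mu\le B^2[A^\circ\Pi](x)$. Since $|\Phi(\sigma s)|=\Ot(\sqrt L)$, we deduce from \eqref{eq:Phixi} and \eqref{eq:coll0} that
\begin{equation}\label{eq:coll}
\ep\ip{\sigma s}{H(f\ell)}\le b\,\ep\Omega+\Ot(L^{15/16}).
\end{equation}

For the second term, fix $t\in S^\circ$. Splitting $\chi_t$ into its parts on $Z_t$, on $W$ and on the remaining (atypical) items gives
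\[
\ip{\sigma\II_{Z_t}}{H(\chi_t(1+f)\ell)}=(1+b_t)\ip{\sigma\II_{Z_t}}{H(\ell\II_{Z_t})}+\Ot(\sqrt{\mu_t}).
\]
By \eqref{eq:local}, we have $\Phi(\sigma\II_{Z_t})=\alpha_te_t+\Ot(\kappa_t)$ and $\Phi(\ell\II_{Z_t})=(\mu(Z_t)+d_t)e_t+\Ot(\kappa_t)$. On $Z_t\times Z_t$ we have $F_U\le2(N-1)$, so \eqref{eq:local} also shows that $F_U$ contributes $\Ot(\kappa_t^2)$. As $t\in U$, it follows that
\[
\ip{\sigma\II_{Z_t}}{H(\ell\II_{Z_t})}=\alpha_t\hat m_t+\Ot\big(\mu_t+|d_t|+\kappa_t+\kappa_t^2\big).
\]
Summing over $t\in S^\circ$, we obtain
\begin{equation}\label{eq:diag}
\ep\sum_{t\in S^\circ}\ip{\sigma\II_{Z_t}}{H(\chi_t(1+f)\ell)}=(1+b)\,\ep\Omega+\Ot(L^{3/4}).
\end{equation}

The terms $b\,\ep\Omega$ in \eqref{eq:coll} and \eqref{eq:diag} cancel. With \eqref{eq:Omega}, this leaves
\[
\Big(\frac{\ep D}p\Big)'\ge\frac{h\,\ep\Omega}p-o(\sqrt L)=\big(\lambda ae^{a\tau}-o(1)\big)\sqrt L.
\]
Since $D=0$ initially, $\ep D/p\ge(\lambda(e^{a\tau}-1)-o(1))\sqrt L$. Substituting this in \eqref{eq:reduce} proves the lemma.
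\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:structure}, at least a fraction $c$ of the items are good and satisfy $w(x)\le L+\epsilon\sqrt L$. Since $\lambda I_\epsilon=u+2\epsilon$, Lemma \ref{lem:gain} gives
\[
\ep_\QQ\phi\ge c\exp\big(-L+(u+\epsilon-o(1))\sqrt L\big)\ge2\phi_0.
\]
Hence $\QQ(\phi\ge\phi_0)\ge\phi_0\ge e^{-L}$. The intersection of this event with the event of Lemma \ref{lem:cost} has $\QQ$-probability at least $e^{-L}/2$. Changing measure on the intersection and using \eqref{eq:poisson}, we find that
\[
\pr(k+G\ge n\phi_0)\ge\frac{e^{-L}}2\exp\left(-\Big(\frac{(u+2\epsilon)^2}{2aI_\epsilon}+o(1)\Big)k\right).
\]
Since $L=o(k)$ and $aI_\epsilon\to v$ as $\epsilon\to0$, the theorem follows.
\end{proof}

\end{document}
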